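\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{\Large No False Discoveries: Exact Recovery of Arbitrarily Overlapping Patterns\\ in Noisy Boolean Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boolean matrix factorization (BMF) explains every row of a binary matrix as a union of patterns. Existing tests can discard a pattern that looks like noise, but they do not show that the remaining patterns are the ones which generated the data. We prove that \emph{every} collection of patterns can be recovered exactly, in polynomial time and under two-sided Bernoulli noise, if the rows use each pattern independently with a known frequency $\pi$. The patterns may be nested, nearly identical, or more numerous than the $n$ features. The algorithm needs the negative noise rates, but neither the rank nor the positive noise rates. The number of rows required has a sharp transition. Let $\lambda$ be the smallest probability of a zero in a column, less its negative noise rate, and let each feature lie in at most $d$ patterns. For fixed $\lambda>1/2$, already $O(\pi^{-2}\log(nd))$ rows suffice. For fixed $\lambda<1/2$, the requirement grows by the factor $d^{\,2\log_2(1/(2\lambda))}$, up to logarithms. Lower bounds for all estimators show that the threshold and the exponent are both exact. The earlier guarantees for arbitrary patterns are exponential in $d$ or in $n$. We also obtain polynomial bounds for an unknown common frequency, and bounds quasi-polynomial in $d$ for unknown unequal frequencies.
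\end{abstract}

\section{Introduction}
An analyst who factorizes a noisy binary matrix receives a list of patterns and has to decide whether to believe it. A pattern on the list may consist of noise. It may also be a fragment of a real pattern, or two real patterns merged into one, and other real patterns may be missing.

Hess, Piatkowski and Morik~\cite{hess} address the first of these errors. They bound the probability that Bernoulli noise contains a dense tile and use the bound to select the rank of a Boolean matrix factorization (BMF). Such a test cannot detect the other errors, because fragments and mergers can be as dense as real tiles. Their paper closes by asking how to obtain the tiles of the underlying model without splitting them. In their survey of the field, Miettinen and Neumann~\cite{survey} similarly propose to extend recovery guarantees for planted models from disjoint to overlapping tiles.

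Some assumption is needed, since exact BMF is NP-hard even without noise~\cite{orlin}. We show that it is enough for \emph{one} of the two factors to be random. Let each of $m$ rows use each pattern independently with probability $\pi$, and let an adversary choose the patterns. Two parameters then govern the problem. The \emph{overlap} $d$ is the largest number of patterns that share a feature. The \emph{contrast} $\lambda$ is the smallest probability of observing a zero in a column, less the rate at which ones in that column are erased. For fixed $\lambda$, our algorithm returns exactly the planted patterns from
\[
m=\begin{cases}
O\big(\pi^{-2}\log(nd)\big) & \text{if }\lambda>1/2,\\[2pt]
O\big(\pi^{-2}\,d^{\,2\log_2(1/(2\lambda))}\log^2(2d)\log(nd)\big) & \text{if }\lambda\le 1/2
\end{cases}
\]
rows. In the first regime, all tiles are found as soon as their expected height $\pi m$ exceeds a constant times $\sqrt{m\log(nd)}$, however they overlap. With $10\%$ noise in both directions, this regime covers all models whose noiseless columns have density below $3/8$. The closest earlier algorithm, due to Kearns and Mansour~\cite{km}, needs time and samples exponential in $d$.

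The proof rests on the parity of a few entries in a row. Once the smaller subsets of these entries are understood, the mean parity depends on a single unknown integer. We find this integer by rounding, so estimation errors do not accumulate. Each further feature multiplies the guaranteed rounding margin by $2\lambda$, which explains the threshold. A halving argument shows that about $\log_2 d$ features at a time suffice.

Our main contributions are:
\begin{itemize}
\item a polynomial-time algorithm that recovers arbitrary patterns and their number exactly, given $\pi$ and the negative noise rates (Theorem~\ref{thm:main});
\item a lower bound for all estimators with the same threshold and the same exponent (Theorem~\ref{thm:lower});
\item guarantees for unknown frequencies (Theorem~\ref{thm:unknown}), together with examples showing that unequal frequencies and unknown negative noise make the problem harder (Proposition~\ref{prop:limits}).
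\end{itemize}

\section{Background}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The columns of the data matrix $D\in\{0,1\}^{m\times n}$ are called features. The Boolean product of $Y\in\{0,1\}^{m\times r}$ and $X\in\{0,1\}^{n\times r}$ has the entries $(Y\odot X^\top)_{ji}=\bigvee_s Y_{js}X_{is}$.

We use two standard tools. By Hoeffding's inequality, a mean of $m$ independent variables, each confined to an interval of length $l$, deviates from its expectation by more than $\delta$ with probability at most $2\exp(-2m\delta^2/l^2)$. For two distributions let $\chi^2(P,Q)=\sum_y(P(y)-Q(y))^2/Q(y)$. The Kullback--Leibler divergence is at most $\chi^2$. Hence, by the Bretagnolle--Huber inequality~\cite[Ch.~2]{tsybakov}, the two error probabilities of any test between $P$ and $Q$ on $m$ independent samples have average at least
\begin{equation}\label{eq:bh}
\tfrac14\exp\big(-m\chi^2(P,Q)\big).
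\end{equation}

\subsection{Boolean Matrix Factorization}\label{sec:model}
The pattern matrix $X$ is fixed and arbitrary. Its $s$-th \emph{pattern} is the set $a_s=\{i:X_{is}=1\}$. The usage matrix $Y$ has independent entries which equal one with probability $\pi\in(0,1)$, the \emph{frequency}. A pattern together with the rows that use it is a \emph{tile}. The noiseless matrix is $M=Y\odot X^\top$.

We obtain $D$ by flipping the entries of $M$ independently. In column $i$, a zero is flipped with the positive noise rate $p_i^+$ and a one with the negative noise rate $p_i^-$. We assume
\[
\mu_i:=1-p_i^+-p_i^->0 .
\]
Independent factor entries are a common assumption in probabilistic BMF~\cite{ravanbakhsh}, where it is imposed on both factors. By transposition, our results also apply when $X$ is random and $Y$ is arbitrary.

A pattern with a single feature has the same effect as additional positive noise. We therefore aim at the multiset $\cP$ of all patterns with at least two features, and we call $|\cP|$ the planted rank. It may exceed the Boolean rank of $M$. Patterns may repeat. Since $k$ copies act as one pattern of frequency $1-(1-\pi)^k$, the model includes unequal frequencies from this grid.

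\begin{Definition}[Overlap and contrast]
Let $d_i$ be the number of indices $s$ with $i\in a_s$. The \emph{overlap} is $d=\max\{1,d_1,\dots,d_n\}$. The \emph{contrast} is $\lambda=\min_i\lambda_i$, where
\[
\lambda_i=\Prob(D_{ji}=0)-p_i^-=\mu_i(1-\pi)^{d_i}.
\]
\end{Definition}
It follows that $\pi d_i\le\ln(1/\lambda)$. So at constant contrast the overlap is $O(1/\pi)$, and it can be that large. Counting incidences gives $|\cP|\le nd/2$. Throughout, we put
\[
K=\lfloor\log_2 d\rfloor+3,\qquad \kappa=\max\Big\{0,\;2\log_2\frac1{2\lambda}\Big\}.
\]

\section{Counting Patterns in Noisy Data}
The first step is to count, without error, the patterns which contain some given features and avoid others.

\begin{Definition}[Count and excess]
For disjoint $I,J\subseteq[n]$ with $|I|\ge2$, the \emph{count} $c(I,J)$ is the number of $a\in\cP$ with $I\subseteq a$ and $a\cap J=\emptyset$. The \emph{excess} of $A\subseteq[n]$ is
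\[
h(A)=\sum_{s=1}^r\max\{|a_s\cap A|-1,\,0\}.
\]
\end{Definition}
The excess is a nonnegative integer which vanishes for $|A|\le1$. Exactly $\sum_{i\in A}d_i-h(A)$ patterns meet $A$. The excess determines all counts.

\begin{lemma}\label{lem:count}
For disjoint $I,J$ with $|I|\ge2$, we have $c(I,J)=\sum_{T\subseteq I}(-1)^{|T|}h(T\cup J)$.
\end{lemma}
\begin{proof}
A pattern $a$ contributes $|a\cap(T\cup J)|-1+\mathbf 1[a\cap(T\cup J)=\emptyset]$ to $h(T\cup J)$. The first two terms form an affine function of the indicator vector of $T$. Its alternating sum vanishes because $|I|\ge2$. The alternating sum of the last term is
\[
\mathbf 1[a\cap J=\emptyset]\sum_{T\subseteq I\setminus a}(-1)^{|T|}=\mathbf 1[a\cap J=\emptyset]\,\mathbf 1[I\subseteq a].\qedhere
\]
\end{proof}

\subsection{Parities of Features}
\begin{Definition}[Parity]
The empirical and the expected \emph{parity} of $A\subseteq[n]$ are
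\[
\hat\psi(A)=\frac1m\sum_{j=1}^m\prod_{i\in A}(1-2D_{ji}),\qquad \psi(A)=\E\,\hat\psi(A).
\]
\end{Definition}
The summands are $\pm1$, so the accuracy of $\hat\psi(A)$ does not deteriorate as $A$ grows. We abbreviate $b_i=2p_i^--1$ and $\beta=1/(1-\pi)$.

\begin{lemma}\label{lem:parity}
Fix a row $j$ and put $U_i=1-M_{ji}$. For all real numbers $t_i$,
\begin{equation}\label{eq:parity}
\E\prod_{i\in A}(b_i+2t_i\mu_iU_i)=\sum_{T\subseteq A}\beta^{h(T)}\prod_{i\in T}2t_i\lambda_i\prod_{i\in A\setminus T}b_i .
\end{equation}
If all $t_i=1$, then every factor on the left lies in $[-1,1]$ and both sides equal $\psi(A)$.
\end{lemma}
\begin{proof}
The product $\prod_{i\in T}U_i$ indicates that row $j$ uses none of the patterns meeting $T$. Therefore
\[
\E\prod_{i\in T}\mu_iU_i=(1-\pi)^{\sum_{i\in T}d_i-h(T)}\prod_{i\in T}\mu_i=\beta^{h(T)}\prod_{i\in T}\lambda_i .
\]
Expanding the left side of~\eqref{eq:parity} proves the identity. Given $M$, the variables $1-2D_{ji}$ are independent and have the means $b_i+2\mu_iU_i$. This proves the last statement.
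\end{proof}

\subsection{Rounding the Excess}
By Lemma~\ref{lem:parity}, we have $\psi(\{i\})=b_i+2\lambda_i$. Thus $\ell_i=\hat\psi(\{i\})-b_i$ estimates $2\lambda_i$, and the positive noise rates need not be known. Suppose that we have found the excess of all proper subsets of $A$. For every integer $z\ge0$, we can then compute the parity predicted by the hypothesis $h(A)=z$:
\[
\Psi_A(z)=\beta^{z}\prod_{i\in A}\ell_i+\sum_{T\subsetneq A}\beta^{h(T)}\prod_{i\in T}\ell_i\prod_{i\in A\setminus T}b_i .
\]
The terms of this sum can be exponentially large in $|A|$. Nevertheless, the sum is insensitive to errors in the $\ell_i$, because~\eqref{eq:parity} writes it as the mean of a bounded product.

\begin{lemma}\label{lem:round}
Let $|A|=k\ge2$ and
\[
\varepsilon\le\frac{\lambda}{k}\,\min\Big\{1,\ \frac{\pi(2\lambda)^k}{12}\Big\}.
\]
Suppose that $|\hat\psi-\psi|\le\varepsilon$ holds on $A$ and on its singletons. Then $h(A)$ is the unique integer $z\ge0$ that minimizes $|\hat\psi(A)-\Psi_A(z)|$.
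\end{lemma}
\begin{proof}
Put $t_i=\ell_i/(2\lambda_i)$, so that $|t_i-1|\le\varepsilon/(2\lambda)$. With these numbers held fixed, the right side of~\eqref{eq:parity} is $\Psi_A(h(A))$. Each factor on the left differs from its value at $t_i=1$ by at most $\varepsilon/\lambda$, and that value lies in $[-1,1]$. Since $k\varepsilon/\lambda\le1$, we obtain
\[
|\Psi_A(h(A))-\psi(A)|\le(1+\varepsilon/\lambda)^k-1\le 2k\varepsilon/\lambda .
\]
Adding the error $\varepsilon\le k\varepsilon/(2\lambda)$ of the empirical parity gives
\[
|\hat\psi(A)-\Psi_A(h(A))|\le\frac{5k\varepsilon}{2\lambda}<\frac{\pi(2\lambda)^k}{4}.
\]
On the other hand, distinct integers $z,z'\ge0$ satisfy
\[
|\Psi_A(z)-\Psi_A(z')|\ge(\beta-1)\prod_{i\in A}\ell_i\ge\pi(2\lambda)^k\Big(1-\frac{k\varepsilon}{2\lambda}\Big)\ge\frac{\pi(2\lambda)^k}{2}.\qedhere
\]
\end{proof}

\section{Algorithmic Recovery of the Tiles}
Algorithm~\ref{alg} removes one pattern at a time. It keeps a multiset $\cR$ of the patterns found so far and uses the residual count
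\[
\textsc{Rest}(I,J)=c(I,J)-\big|\{a\in\cR: I\subseteq a,\ a\cap J=\emptyset\}\big| .
\]
It evaluates $c(I,J)$ by Lemma~\ref{lem:count}. Whenever it needs a new value $h(A)$ with $|A|\ge2$, it first obtains the values on all proper subsets of $A$. It then applies the rounding rule of Lemma~\ref{lem:round} and stores the result.

\begin{algorithm}[t]
\caption{Exact recovery of the patterns}\label{alg}
\begin{algorithmic}[1]
\Function{ParityTiling}{$D,\pi,p^-$}
\State $\cR\gets\emptyset$
\ForAll{pairs of features $u<v$}
  \While{$\textsc{Rest}(\{u,v\},\emptyset)>0$}
    \State $I\gets\{u,v\}$;\quad $J\gets\emptyset$;\quad $a\gets\{u,v\}$
    \For{$i\in[n]\setminus\{u,v\}$}
      \State $g\gets\textsc{Rest}(I,J)$;\quad $g_1\gets\textsc{Rest}(I\cup\{i\},J)$
      \If{$g_1=g$} add $i$ to $a$
      \ElsIf{$0<g_1\le g/2$} add $i$ to $a$ and to $I$
      \ElsIf{$g_1>g/2$} add $i$ to $J$
      \EndIf
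    \EndFor
    \State add $\textsc{Rest}(I,J)$ copies of $a$ to $\cR$
  \EndWhile
\EndFor
\State \Return $\cR$
\EndFunction
\end{algorithmic}
\end{algorithm}

We first examine the \emph{ideal run}, in which every requested excess is supplied correctly. Let $\cQ$ consist of all singletons and all nonempty sets whose excess this run needs, including their nonempty subsets. The family $\cQ$ depends only on $X$.

\begin{lemma}\label{lem:ideal}
The ideal run returns $\cP$. Every member of $\cQ$ has at most $K$ elements, and
\[
|\cQ|\le n^2+8dn|\cP|\le5n^2d^2 .
\]
\end{lemma}
\begin{proof}
Suppose that $\cR$ is a sub-multiset of $\cP$ when a pass of the while loop begins. Then $\textsc{Rest}(I,J)$ is the size of the multiset $\mathcal C$ of members of $\cP\setminus\cR$ that contain $I$ and avoid $J$. Initially, $1\le|\mathcal C|\le d$.

We claim that $\mathcal C$ stays nonempty and that its members agree with $a$ on all features visited so far. If $g_1\in\{0,g\}$, then all members agree on feature $i$, and $a$ receives their common value. Otherwise $i$ splits $\mathcal C$ into two nonempty parts. The algorithm moves to a part of size at most $|\mathcal C|/2$ and gives $a$ the value of that part. This proves the claim.

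At the end of the pass, $\mathcal C$ consists of copies of $a$. Hence $\cR$ grows and remains a sub-multiset of $\cP$. When the loop for $\{u,v\}$ ends, all patterns containing this pair have been found. So the run returns $\cP$ after at most $|\cP|$ passes.

In one pass, $|\mathcal C|$ is halved at most $\lfloor\log_2d\rfloor$ times. Each of the fewer than $n$ sets $I\cup J\cup\{i\}$ therefore has at most $K$ elements and at most $2^K\le8d$ subsets. Singletons and pairs account for at most $n^2$ further sets.
\end{proof}

\begin{theorem}\label{thm:main}
Let $D$ be generated as in Sec.~\ref{sec:model} from an arbitrary pattern matrix. For $q\in(0,1)$, suppose that
\[
m\ge\frac{8}{\varepsilon^2}\ln\frac{10n^2d^2}{q},\qquad\text{where}\quad
\varepsilon=\frac{\lambda\pi\Gamma}{12},\quad \Gamma=\min_{2\le k\le K}\frac{(2\lambda)^k}{k}.
\]
With probability at least $1-q$, Algorithm~\ref{alg} returns exactly $\cP$ and uses $O(mn(n+d|\cP|))$ arithmetic operations, up to logarithmic factors. This remains true if an adversary inspects $D$ and then replaces up to $\varepsilon m/4$ rows.
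\end{theorem}
\begin{proof}
We first check that $\varepsilon$ satisfies the condition of Lemma~\ref{lem:round} for all $2\le k\le K$. The bound $\varepsilon\le\lambda\pi(2\lambda)^k/(12k)$ holds by definition. For $\varepsilon\le\lambda/k$, it suffices that $K\pi\Gamma\le12$. If $\lambda\le1/2$, then $K\Gamma\le1$. If $\lambda>1/2$, then $\Gamma\le(2\lambda)^2/2\le2$ and $K\pi\le3$. The latter is clear for $d=1$, and for $d\ge2$ it follows from $K\le2d$ and $\pi d\le\ln2$.

The family $\cQ$ is not random. By Hoeffding's inequality and the union bound,
\[
|\hat\psi(A)-\psi(A)|\le\varepsilon/2\qquad\text{for all }A\in\cQ,
\]
except with probability $2|\cQ|\exp(-m\varepsilon^2/8)\le q$. Replacing $\varepsilon m/4$ rows changes each empirical parity by at most $\varepsilon/2$. Thus all parities in $\cQ$ are accurate to within $\varepsilon$.

On this event the actual run coincides with the ideal run. Indeed, suppose that all values stored so far are correct. Then the next set to be rounded belongs to $\cQ$, the values on its proper subsets are correct, and Lemma~\ref{lem:round} shows that its value is correct too. Lemma~\ref{lem:ideal} now gives the output $\cP$.

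For each set in $\cQ$, the parity costs $O(mK)$ operations and the sum in $\Psi_A$ costs $O(dK)$. Since $\Psi_A$ is increasing and $h(A)\le Kd$, doubling and bisection find the minimizer in $O(\log(Kd))$ steps. A call of \textsc{Rest} involves at most $8d$ stored values and the at most $d$ members of $\cR$ that contain $u$. Finally, $d\le1/(\lambda\pi)\le m$. The bound on $|\cQ|$ gives the stated running time.
\end{proof}

\begin{corollary}\label{cor:regimes}
There is a constant $C_\lambda$, depending only on $\lambda$, such that Algorithm~\ref{alg} returns $\cP$ with probability at least $1-q$ whenever
\[
m\ge \frac{C_\lambda}{\pi^{2}}\,\ln\frac{nd}{q}\cdot
\begin{cases}1&\text{if }\lambda>1/2,\\ d^{\kappa}\log_2^2(2d)&\text{if }\lambda\le1/2.\end{cases}
\]
\end{corollary}
\begin{proof}
For $\lambda>1/2$, the inequality $e^x\ge x$ gives $\Gamma\ge\ln(2\lambda)$. For $\lambda\le1/2$, we have $\Gamma=(2\lambda)^K/K\ge(2\lambda)^3d^{-\kappa/2}/K$.
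\end{proof}

The condition of Theorem~\ref{thm:main} is monotone, so $\lambda$ may be replaced by a lower bound and $d$ by an upper bound. Under this condition the false discovery rate is at most $q$, even if a reported pattern counts as false when a single feature is wrong.

The allowance for the adversary can also be spent on model error. Suppose that the rows are independent, and that on every set of at most $K$ features their distribution is within total variation distance $\varepsilon/4$ of the model. Then each relevant expected parity moves by at most $\varepsilon/2$, and the proof is unchanged. This covers small errors in $\pi$ and $p^-$, as well as weakly dependent noise.

It remains to assign rows to the patterns. Exact assignment is impossible in general, because a pattern leaves no trace in a row where other patterns cover it. The following rule errs only in rows where the pattern is almost covered.

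\begin{corollary}
In the setting of Theorem~\ref{thm:main} without replaced rows, let $\cP\neq\emptyset$ and $L=\ln(2m|\cP|/q)$. Assign row $j$ to a returned pattern $a$ if
\[
W_{ja}:=\sum_{i\in a}(1-D_{ji}-p_i^-)\le\sqrt{|a|L/2}.
\]
With probability at least $1-2q$, the patterns are exactly $\cP$, every row is assigned to all patterns it uses, and every row assigned to $a$ has at most $\sqrt{2|a|L}/\lambda$ features $i\in a$ with $M_{ji}=0$.
\end{corollary}
\begin{proof}
Given $M$, the sum $W_{ja}$ has independent terms and the mean $\sum_{i\in a}\mu_i(1-M_{ji})$. By Hoeffding's inequality, with probability at least $1-q$ it is within $\sqrt{|a|L/2}$ of this mean for all $j$ and all $a\in\cP$. The mean is zero if row $j$ uses $a$. For an assigned row it is at most $\sqrt{2|a|L}$, and $\mu_i\ge\lambda$.
\end{proof}
In particular, a tile is recovered in full if more than $\sqrt{2|a|L}/\lambda$ features of its pattern $a$ are uncovered in every row that does not use it.

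\section{Tightness of the Bounds}
The threshold $1/2$ and the exponent $\kappa$ arose from our choice of parities. We now show that no estimator does better, whatever its running time.

\begin{theorem}\label{thm:lower}
For every $\lambda\in(0,1)$ there is $\gamma>0$ with the following property. Let $d\ge1$ be an integer with $\pi d\log_2(4d)\le\gamma$. Then there are noise rates $p^+,p^-$, common to all features, under which every pattern matrix of overlap at most $d$ has contrast at least $\lambda$. Any estimator that knows $\pi,p^+,p^-$ and returns $\cP$ with probability at least $1/2$ for each such matrix needs
\[
m\ge\gamma\,\frac{d^{\kappa}}{\pi^{2}}\,\ln\frac{n}{6\log_2(4d)} .
\]
\end{theorem}
\begin{proof}
Put $\mu=\lambda(1-\pi)^{-d}$. If $\lambda<1/2$, choose
\[
k=\lfloor\log_2d\rfloor+2,\qquad p^+=1/2,\qquad p^-=1/2-\mu .
\]
Otherwise choose $k=2$, $p^+=1-\mu$ and $p^-=0$. For small $\gamma$, we have $\pi\le1/2$, and $\mu\le1/2$ in the first case and $\mu\le(1+\lambda)/2$ in the second. So the rates are valid, $1-p^+-p^-=\mu$, and the contrast is at least $\lambda$.

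Consider a block $B$ of $k$ features. As its patterns, take either all nonempty subsets of even size or all subsets of odd size. In both families each feature lies in $2^{k-2}\le d$ patterns. They yield different multisets $\cP$, because only the first contains pairs.

A proper subset $T\subsetneq B$ meets $2^{k-1}-2^{k-|T|-1}$ members of either family. The block itself meets $2^{k-1}-1$ even and $2^{k-1}$ odd members. Hence the probability that a noiseless row vanishes on $T$ is the same for both families, except that for $T=B$ it differs by
\[
\Delta=\pi(1-\pi)^{2^{k-1}-1}.
\]
By inclusion--exclusion, the two probabilities of a noiseless row $x\in\{0,1\}^B$ differ by $(-1)^{|x|}\Delta$, where $|x|$ is the number of ones. In each coordinate, the noise satisfies $\Prob(y_i\mid x_i=0)-\Prob(y_i\mid x_i=1)=(-1)^{y_i}\mu$. The distributions of the observed row therefore satisfy
\[
P_{\rm even}(y)-P_{\rm odd}(y)=(-1)^{|y|}\mu^k\Delta .
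\]
The event that no pattern is used shows that $P_{\rm odd}(y)\ge(1-\pi)^{2^{k-1}}(p^+)^{|y|}(1-p^+)^{k-|y|}$. Summing over $y$ and using $2^{k-1}\ge2$, we obtain
\begin{equation}\label{eq:chi}
\chi^2:=\chi^2(P_{\rm even},P_{\rm odd})\le\pi^2\Big(\frac{\mu^2}{p^+(1-p^+)}\Big)^k .
\end{equation}
For $\lambda<1/2$, the right side equals $\pi^2(2\lambda)^{2k}(1-\pi)^{-2kd}$. This is at most $e^{4\gamma}\pi^2d^{-\kappa}$, because $\log_2d\le k\le\log_2(4d)$. For $\lambda\ge1/2$, it equals $\pi^2\mu^2/(1-\mu)^2\le4\pi^2/(1-\lambda)^2$. In both cases $\chi^2\le\pi^2d^{-\kappa}/\gamma$ for small $\gamma$.

We may assume $n>6\log_2(4d)$. Form $N=\lfloor n/k\rfloor\ge n/(2k)$ disjoint blocks, and choose the family of each block by an independent fair coin. The blocks are independent, so the posterior distribution of the coins is a product. The best probability of guessing all coins is thus the product of the best probabilities for the single blocks. By~\eqref{eq:bh}, it is at most
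\[
\big(1-\tfrac14e^{-m\chi^2}\big)^N\le\exp\big(-\tfrac N4e^{-m\chi^2}\big).
\]
This can reach $1/2$ only if $Ne^{-m\chi^2}\le4\ln2<3$. Hence $m\chi^2\ge\ln(n/(6k))$.
\end{proof}

To compare this with Corollary~\ref{cor:regimes}, fix $\lambda<1$ and $q\le1/2$, and let $\pi$ be small, $n$ large and $d\le n^{O(1)}$. For $\lambda>1/2$, the optimal number of rows is $\Theta(\pi^{-2}\log n)$. The lower bound already holds for $d=1$, so arbitrary overlap costs only a constant factor more than disjoint patterns.

For $\lambda\le1/2$, the two bounds differ by a factor $O(\log^2(2d))$ in the range of Theorem~\ref{thm:lower}. That range comes within a logarithmic factor of the largest possible overlap. The threshold also persists without negative noise. Taking $p^-=0$ and $p^+=1-\mu$ in~\eqref{eq:chi} gives, for $\lambda<1/2$, the same lower bound with the positive exponent $\log_2((1-\lambda)/\lambda)$ in place of $\kappa$.

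\section{Unknown Frequencies}
Now let the entries of $Y$ be independent with unknown means $\pi_s\in[\pi,1)$, one for each pattern. We merge repeated patterns, so that all are distinct. We again define $\lambda_i=\Prob(D_{ji}=0)-p_i^-$. The algorithm is given $p^-$, the lower bounds $\pi$ and $\lambda$, and the upper bound $d$.

Give pattern $s$ the weight $w_s=-\ln(1-\pi_s)\ge\pi$. Let $h_w$ and $c_w$ be the excess and the count with the contribution of pattern $s$ multiplied by $w_s$. Lemma~\ref{lem:count} holds for them with the same proof.

\begin{lemma}\label{lem:weights}
Let $\eta\in(0,1]$ and $m\ge8(K+1)^3(2/\lambda)^{2K}\eta^{-2}\ln(2n/q)$. There are polynomial-time estimates of the values $c_w(I,J)$ with $|I|+|J|\le K$ which, with probability at least $1-q$, all have error at most $\eta$.
\end{lemma}
\begin{proof}
As in Lemma~\ref{lem:parity},
\[
\varphi(A):=\E\prod_{i\in A}(1-D_{ji}-p_i^-)=\E\prod_{i\in A}\mu_iU_i=e^{h_w(A)}\prod_{i\in A}\lambda_i\ge\lambda^{|A|}.
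\]
So $h_w(A)=\ln\varphi(A)-\sum_{i\in A}\ln\varphi(\{i\})$. Put $\delta=\eta\lambda^K/(2^{K+1}(K+1))$. The products lie in $[-1,1]$, and there are at most $(2n)^K$ sets with $|A|\le K$. By Hoeffding's inequality, with probability at least $1-q$ all their empirical means are within $\delta$ of $\varphi$. Then each logarithm has error at most $2\delta/\lambda^K$, and each $h_w(A)$ has error at most $\eta2^{-K}$. Lemma~\ref{lem:count} adds at most $2^K$ such values.
\end{proof}

Part (b) below combines this lemma with the partial identification argument of Wigderson and Yehudayoff~\cite{wy}.

\begin{theorem}\label{thm:unknown}
The patterns $\cP$ can be recovered exactly, with probability at least $1-q$ and in time polynomial in $m$ and $n$, from
\begin{enumerate}
\item[(a)] $m=\pi^{-2}(2d)^{O(\log(2/\lambda))}\ln(2n/q)$ rows, if all $\pi_s$ are equal;
\item[(b)] $m=\pi^{-2}(2d/\lambda)^{O(\log(2d))}\ln(2n/q)$ rows, for arbitrary $\pi_s$.
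\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $w$ be the common weight, and apply Lemma~\ref{lem:weights} with $\eta=\pi/(8d)$. An estimate exceeds $\pi/2$ exactly when its count is nonzero. If the counts of all pairs vanish, then $\cP$ is empty. Otherwise start from a pair with nonzero count and visit the other features. Whenever a feature splits the current patterns into two nonempty parts, move to a part with the smaller estimate. Its count is no larger than that of the other part, because $2\eta<w$. After at most $\lfloor\log_2d\rfloor$ such moves, one pattern remains. Its estimate $\hat w$ satisfies $|\hat w-w|\le\eta$.

For any count $c\le d$, the estimate of the weighted count differs from $c\hat w$ by at most $(d+1)\eta<\hat w/2$. Dividing by $\hat w$ and rounding gives $c$ exactly. With these counts, Algorithm~\ref{alg} performs its ideal run.

(b) We claim the following for every set $S$ of at most $N$ binary strings of equal length. On $S$, the indicator of any $x\in S$ is a signed sum of at most $N^{\log_2N}$ indicators of subcubes, each fixing at most $\lfloor\log_2N\rfloor$ coordinates.

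This is clear for $N=1$. For $N\ge2$, let $z$ be a coordinatewise majority string of $S$. If $x_i\ne z_i$ for some $i$, then at most $\lfloor N/2\rfloor$ strings of $S$ agree with $x$ at $i$. Apply induction to them and multiply by the indicator of this agreement. This uses at most $N^{\log_2N-1}$ terms. If $x=z$, subtract the indicators of all other strings from the constant $1$. This uses at most $1+(N-1)N^{\log_2N-1}\le N^{\log_2N}$ terms, and the claim follows.

Put $G=(2d)^{\log_2(2d)}$ and apply Lemma~\ref{lem:weights} with $\eta=\pi/(3G)$. Fix a pair $\{u,v\}$ with nonzero count. Let $S_t$ be the set of restrictions of the patterns containing this pair to the first $t$ other features. Then $S_0$ consists of the empty string, and $S_{t+1}$ lies in the set $S_t\times\{0,1\}$ of at most $2d$ candidates. By the claim, the total weight of the patterns restricting to a given candidate is a signed sum of at most $G$ values $c_w(I,J)$ with $|I|+|J|\le K$. We thus know it to within $\pi/3$. It is either zero or at least $\pi$, so we determine $S_{t+1}$ exactly. The set $S_{n-2}$ lists all patterns containing the pair. Since $G\le m$, repeating this for all pairs takes polynomial time.
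\end{proof}

The bound in (b) is not polynomial in $d$, and we do not know whether it can be made so. The next proposition shows that some power of $d$ is unavoidable even at high contrast. It also shows why $p^-$ has to be supplied.

\begin{proposition}\label{prop:limits}
Let the frequencies be unknown and possibly unequal.
\begin{enumerate}
\item[(i)] If $d\ge2$ and $\pi d\le1/4$, then recovery with probability $2/3$ needs $\Omega(d/\pi^2)$ rows, already on $d+1$ features with known noise and contrast at least $9/16$.
\item[(ii)] If $p^-$ is unknown, then the distribution of $D$ need not determine $\cP$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $p^+=1/4$, $p^-=0$, $N=d-1$ and $w=-\ln(1-\pi)$. Start with the $N$ patterns $\{1,2,i\}$, $3\le i\le N+2$, each of weight $w$. The first model adds the pattern $\{1,2\}$ with weight $w$. The second instead raises each of the $N$ weights by $w/N$. Both have contrast $\frac34(1-\pi)^d\ge9/16$.

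Taking the union with the shared patterns is the same random operation in both models, so omitting it cannot make them harder to distinguish. After the omission, the row distributions differ only where features $1$ and $2$ both equal one. There the difference is $Q'-Q$, where $Q$ and $Q'$ are the product distributions on the other $N$ features with means $1/4$ and $1/4+3\theta/4$, and $\theta=1-e^{-w/N}$. On the same event, the first distribution is at least $Q/16$. Hence
\[
\chi^2\le16\,\chi^2(Q',Q)=16\big((1+3\theta^2)^N-1\big)=O(\pi^2/d).
\]
By Pinsker's inequality, a test with success probability $2/3$ needs $m\chi^2=\Omega(1)$.

(ii) Take the single pattern $\{1,2,3\}$ with frequency $\pi$, a rate $p^+\in(0,1)$, and a small rate $p^->0$. Any $k$ given entries of a row vanish with probability $Z_k=(1-\pi)(1-p^+)^k+\pi(p^-)^k$. A model without negative noise has the same $Z_1,Z_2,Z_3$, and so the same distribution, if its positive noise rate is $1-Z_3/Z_2$, each pair has weight $\ln(Z_1Z_3/Z_2^2)$, and the triple has weight $\ln(Z_2^3/(Z_1^3Z_3))$. The weight of the pairs is positive by the Cauchy--Schwarz inequality. The weight of the triple tends to $-\ln(1-\pi)>0$ as $p^-\to0$. So the second model is valid for small $p^-$, and it has four patterns.
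\end{proof}

\section{Related Work}
In the worst case, exact BMF is NP-hard~\cite{orlin}. Approximation schemes exist, but they take time doubly exponential in the rank~\cite{ban,fomin}, and this is necessary under the Exponential Time Hypothesis~\cite{chandran}. The bounds of Hess et al.~\cite{hess} apply to the output of any algorithm and need no assumption on the usage matrix. They concern tiles made of noise and give no guarantee of recovery.

The closest earlier result is that of Kearns and Mansour~\cite{km}. They also assume independent causes with a known common frequency, and they introduce the strategy of assembling the structure from exactly identified small subnetworks. They allow noisy-OR gates with failures on individual edges, which we do not treat. Their subnetworks have $d+1$ features, and their time and sample bounds are exponential in $d$. Nguyen and Zheng~\cite{nguyen} prove identifiability for noiseless OR mixtures with unequal frequencies. Their algorithm takes time exponential in $n$ in the worst case. Lin and Xu~\cite{lin} characterize identifiability when the causes may be dependent.

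The polynomial-time guarantees known to us restrict how tiles overlap. Neumann~\cite{neumann} allows overlapping patterns but requires disjoint row sets. Jernite, Halpern and Sontag~\cite{jernite} require the network to be learnable from quartets. Arora et al.~\cite{arora} approximately recover noisy-OR networks under conditions satisfied by random weights. Chen et al.~\cite{chen} and G\"obel, Ruff and Schiller~\cite{goebel} treat symmetric factorizations in which all tiles are random. Restricted families such as these may need less data than our worst-case bound.

Several of our ingredients are known. Logarithms of the probabilities of zeros are used in~\cite{arora}, and M\"obius inversion of cumulants in network tomography~\cite{smith}. The isolation of one set among $d$ by $\log_2d$ coordinates, followed by its removal, underlies recursive teaching~\cite{doliwa} and partial identification~\cite{wy}. Even and odd subsets are the standard example of families with equal proper marginals. What we add is the recursive rounding of parities, the threshold and exponent it yields, and the matching lower bound.

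\section{Conclusions}
When patterns are used independently with a known common frequency and the negative noise rates are known, noisy BMF can be solved exactly in polynomial time for every pattern matrix of constant contrast. No pattern is invented, split, merged or missed, and the planted rank follows without a selection rule. The overlap affects the required number of rows only logarithmically above contrast $1/2$, and polynomially, with an exactly known exponent, below it.

Two questions remain. For arbitrary unknown frequencies, the dependence on the overlap lies between $d$ and $d^{O(\log d)}$, and we leave this gap open. We also do not know which forms of dependence between the uses of different patterns still permit efficient recovery. Finally, our results are theoretical: we have neither optimized the constants nor evaluated the algorithm on data.

\end{document}
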